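\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mQ}{{\mathcal Q}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Modulation and detector mismatch in sparse CDMA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse codes for Code Division Multiple Access (CDMA) can be used with or without random sign modulation. Raymond and Saad argued that the two choices are thermodynamically equivalent for the optimal detector, and expected this to fail for other detectors. We prove that the equivalence survives when the detector assumes Gaussian noise of any fixed positive variance. Regular random codes of user connectivity $C$ and chip connectivity $L$ have asymptotically the same free energy density with and without modulation, at every Hamming distance from the sent word, provided $C\le\delta L^{3/2}$. Here $\delta>0$ depends only on the true and assumed variances. The connectivities stay fixed, and replica symmetry is not assumed. The result cannot be extended to all symmetric noise models. At every load, for a suitable noise level and large connectivity, we construct multimodal noise models whose posterior samples have bit error rate near $0$ on one ensemble and near $1/2$ on the other. Either ensemble can be the better one.
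\end{abstract}

\section{Introduction}
In CDMA many users share a channel, and the receiver separates them by their signature codes. Sparse signatures are attractive because they allow message passing. They also raise a question with no dense counterpart: since the positions of the non-zero entries already identify a user, do the signs matter? A receiver seldom knows the noise exactly, so we ask this for detectors whose noise model is wrong.

There are $K$ users and $N$ chips. Each user has $C$ sockets and each chip has $L$, so the load is $\alpha=K/N=L/C$. The two sets of sockets are matched uniformly at random. User socket $i$ belongs to user $k(i)$ and carries a sign $\eps_i$. With $A=L^{-1/2}$, chip $\mu$ receives
\begin{equation}
y_\mu=\nu_\mu+A\sum_{i\to\mu}\eps_i b_{k(i)} .
\end{equation}
The bits $b_k=\pm1$ are uniform, the noises $\nu_\mu$ are centred Gaussian of variance $\sigma_0^2=1/(2\mQ)$, and all are independent. The \emph{modulated} ensemble has independent uniform signs, and the \emph{unmodulated} ensemble has $\eps\equiv1$. Limits are taken as $K\to\infty$ with $C$ and $L$ fixed. Repeated edges are allowed. They are absent with probability bounded away from zero, so statements in probability also hold for simple graphs.

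A candidate word $\tau$ is described by its error pattern $x_k=\mathbf 1\{\tau_k\ne b_k\}$. It leaves the residuals
\begin{equation}
R_\mu=\nu_\mu+2A\sum_{i\to\mu}X_i,\qquad X_i=s_ix_{k(i)},
\end{equation}
where $s_i=\eps_ib_{k(i)}$. A detector with assumed noise density $\hat P$ gives it weight $\prod_\mu\hat P(R_\mu)$. As in \cite{RS}, performance is measured by the overlap of $b$ with a sample from this posterior. We call $|x|/K$ the bit error rate. For a Gaussian model of variance $\sigma_0^2/\beta$, and a probability measure $\rho$ on $\{0,1\}^K$, put
\begin{equation}
Z_\rho(\eps)=\sum_x\rho(x)\exp\Big\{-\beta\mQ\sum_\mu R_\mu^2\Big\}.
\end{equation}
Uniform $\rho$ gives the usual free energy. We also write $Z_d$ for the total weight of the patterns with $d$ errors. The profile $d\mapsto\log Z_d$ displays good and bad states and the barriers between them. Throughout, $\E$ averages over disorder and $\av{\cdot}$ over independent Gibbs samples, or replicas.

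\subsection{Overview of earlier results}
Replica calculations describe dense codes \cite{Tanaka} and sparse modulated codes \cite{YT,RS0}. Raymond and Saad \cite{RS} found that at $\beta=1$ the unmodulated saddlepoint equations reduce to the modulated ones. They assumed replica symmetry, and also that the probability of an error does not depend on the bit sent, which they tested numerically. They concluded by predicting that the equivalence would be lost for other detection methods.

Published universality results for binary inputs concern dense codes or diverging connectivity \cite{MT,KMa,KMo}. They leave an error term at each fixed $L$. At fixed connectivity the two ensembles have the same limiting spectrum \cite{SZS}, which settles the spectral efficiency for Gaussian inputs. Concentration of multi-overlaps \cite{BP} requires the matched value $\beta=1$, and for large $\beta$ replica symmetry is predicted to break in dense systems \cite{Tanaka}.

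The question is related to the conjecture of Zdeborov\'a and Boettcher \cite{ZB} that bond signs do not affect Ising models on random regular graphs at zero magnetisation. Results in that direction include agreement to leading order at large degree \cite{DMS}, free energy formulae under a spectral condition \cite{MR}, and an inequality between the thresholds of hypergraph 2-colouring and NAE-SAT \cite{Zak}.

\subsection{Results for mismatched detectors}
\begin{theorem}\label{t1}
For all $\beta,\mQ\in(0,\infty)$ there is $\delta>0$ such that, for fixed $C,L$ with $1\le C\le\delta L^{3/2}$,
\[
\sup_{\rho,\eps,\eps'}\big|\E\log Z_\rho(\eps)-\E\log Z_\rho(\eps')\big|=o(K).
\]
The supremum is over deterministic measures and sign patterns. In particular, in probability,
\begin{equation}\label{profile}
\frac1K\max_{0\le d\le K}\big|\log Z_d^{\rm mod}-\log Z_d^{\rm unmod}\big|\to0 .
\end{equation}
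\end{theorem}

At a given load, noise level and $\beta$, this covers all sufficiently large connectivities. By (\ref{profile}), a range of bit error rates is exponentially unlikely in one ensemble exactly when it is so in the other, and the barriers in the profile agree up to $o(K)$. In this regime the prediction of \cite{RS} therefore fails for Gaussian mismatch. It holds in a strong form for some other noise models.

\begin{theorem}\label{t2}
Fix a rational load $\alpha>0$ and $0<\eta<0.4$. There are $\mQ$ and even, positive probability densities $\hat P_+,\hat P_-$ such that the following holds with probability tending to one, for every sufficiently large fixed $L$ with $C=L/\alpha$ an integer. With $\hat P_+$, the bit error rate of a posterior sample is below $\eta$ without modulation, and within $\eta$ of $1/2$ with modulation. With $\hat P_-$ the two ensembles exchange roles.
\end{theorem}

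The proof of Theorem~\ref{t1} combines Lindeberg replacement \cite{Chat} with self-consistent cavity estimates in the style of \cite{Tal}. Only the \emph{asymmetry} between the two values of a sent bit is shown to contract, so the overlaps may have any structure. Two obstacles are particular to CDMA. The unmodulated code has a stiff collective mode, which we absorb in a fictitious user, somewhat as in mean removal for message passing \cite{Vila}. Also, an edge is not a small perturbation when its chip has a large residual. We therefore use rejection sampling in place of a series expansion.

\section{Nature of the equivalence}
The symbols $\lesssim$ and $\kappa$ involve constants depending only on $\beta$ and $\mQ$, and \emph{not on $C$ or $L$}. Terms $o(1)$ may depend on all fixed parameters. Since $A^3\le\delta$, we may assume that $A$ is small. Put $J=4\beta\mQ$, $\omega_\mu=\nu_\mu/2$ and $\sigma=\sigma_0/2$.

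\subsection{A model with a fictitious user}
A state is now a pair $(x,z)$. Its prior is $\rho$ times the uniform law on $[-2,2]$. Each chip has an independent standard Gaussian $g_\mu$ and a \emph{type} $(n_+,n_-,c,\theta)$. The entries are integers with
\[
n_\pm\ge0,\quad n_++n_-\le L,\quad |c-n_++n_-|\le1,
\]
and $\theta\in\{0,1\}$. Such a chip has $n_+$ positive and $n_-$ negative sockets, and residual
\begin{equation}
r_\mu=\omega_\mu-(g_\mu+Ac)z+A\sum_{i\to\mu}\pm X_i .
\end{equation}
Its weight is $\exp(-Jr_\mu^2+\theta|r_\mu|)$. The type $(L,0,L,0)$ is \emph{ordinary}: at $z=0$ it is a chip of the original model. The type $(L-1,0,L,0)$ is \emph{vacant}. In every state
\begin{equation}\label{crude}
|r_\mu|\le|\omega_\mu|+2|g_\mu|+4\sqrt L ,
\end{equation}
which supplies all the uniform integrability needed below.

A \emph{frame} specifies $\rho$, $\eps$, a list of chips with their types, and a set of user sockets that are switched off. The chip sockets are joined to the remaining user sockets by a uniform injection. Those left over form the \emph{pool} $P$. A sequence of frames is \emph{admissible} if there are $N-O(K^{1/4})$ ordinary chips, while $|P|$ and the number of chips of each other type are of exact order $K^{1/4}$. Boundedly many changes preserve admissibility. Chips of the same type are exchangeable.

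For $n$ replicas and $\xi\in\{0,1\}^n$ define
\[
\Delta(\xi)=\frac1{|P|}\sum_{i\in P}s_i\,
\mathbf 1\big\{(x^{(1)}_{k(i)},\dots,x^{(n)}_{k(i)})=\xi\big\}.
\]
The asymmetry $T_n=\sum_\xi|\Delta(\xi)|$ is at most $1$, and does not decrease when replicas are added. Its vanishing is the counterpart of the symmetric ansatz of \cite{RS}. Let $m$ be the average of $X_i-z$ over the pool, and $\hat m$ the average of $r_\mu$ over vacant chips. Write
\[
\|f\|=\sup\ \limsup_{K\to\infty}\E\av{|f|},
\]
with the supremum over all admissible sequences, and set
\begin{equation}
M=\sup_{n\ge1}\frac{\|T_n\|}{n^5},\qquad
\Theta=M+\|z\|+\frac{\|m\|}{A}<\infty .
\end{equation}
We shall prove $\Theta\lesssim(A+CA^3)\Theta$, which forces $\Theta=0$.

\subsection{Size of the residuals}
A bar denotes an average over ordinary chips, or over their edges. \emph{Typically} means with probability tending to one under $\E\av\cdot$. Put $\gamma_\mu=\sqrt L+g_\mu$.

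\begin{lemma}\label{l1}
In an admissible sequence, typically $\overline{r^2}\lesssim1$ and
\begin{equation}\label{ident}
\overline X-z=A\overline r+o(1),\qquad \overline r+A\,\overline{gr}=o(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By (\ref{crude}), the other chips typically contribute $o(N)$ to the log weight, uniformly in the state. Fix $x$, and let $z$ be the average of all the $X_i$. The law of large numbers gives $\overline{r^2}\le\sigma^2+2$ with probability $1-o(1)$, uniformly in $x$. Typically this holds for at least half the $\rho$-mass. Integrating $z$ over intervals of length $1/N$ shows that the partition function is at least $e^{-J(\sigma^2+3)N}$. States with $\overline{r^2}>\sigma^2+4$ are thus negligible.

The first identity follows from $\overline r=\overline\omega-\overline gz+\sqrt L(\overline X-z)$. For given $x$, the ordinary chips have log weight $-J(z-z_*)^2\sum\gamma_\mu^2$ plus a constant. By Cauchy--Schwarz,
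\[
|z_*|\le(\sigma+\sqrt L)/\sqrt{L+1}+o(1)<3/2 .
\]
Hence typically $z-z_*=o(1)$, so $\overline{\gamma r}=o(1)$. This is the second identity.
\end{IEEEproof}

\begin{lemma}\label{l2}
For $q\ge1$ there is $\kappa_q$, depending only on $q,\beta,\mQ$, with the following property. In an admissible sequence, let $W$ be the average of $e^{q|r_\mu|}$ over the chips of one non-ordinary type. Then $\E\av{(W-\kappa_q)_+}\to0$.
\end{lemma}
\begin{IEEEproof}
We first show that typically $|m|\lesssim A$. Fix $j$, and let $\av\cdot'$ refer to the frame with $j$ vacant chips made ordinary. Our system arises from that one by cutting $j$ random edges at distinct ordinary chips. Given the result, the released sockets are a uniform $j$-subset of $P$. Cutting $e=(i,\mu)$ multiplies the weight by $e^{u_e}$, where $u_e=2JAX_ir_\mu-JA^2X_i^2$. Apply Jensen's inequality to the subset and to the normalising denominator:
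\[
\E\av{e^{\pm jAm}}\le\E\Big\langle\prod_e e^{Y_e}\Big\rangle',
\]
where $Y_e=\pm A(X_i^{(1)}-z^{(1)})+u_e^{(1)}-u_e^{(2)}$.

The edge average of $X_ir_\mu$ equals $A\,\overline{r(r-\omega+\gamma z)}$. So Lemma~\ref{l1} gives $|\overline Y|\lesssim A^2$ typically. Moreover
\[
|Y_e|\lesssim A(1+|r_\mu^{(1)}|+|r_\mu^{(2)}|).
\]
By (\ref{crude}) this is $\lesssim1$ on chips with $|\omega_\mu|+|g_\mu|\le\sqrt L$, and $\lesssim A(|\omega_\mu|+|g_\mu|)$ on the rest. Use Lemma~\ref{l1} on the former and the law of large numbers on the latter to get $\overline{Y^2e^{|Y|}}\lesssim A^2$. Thus typically $\overline{e^Y}\le e^{\kappa A^2}$. The $j$ edges are asymptotically independent, so $\E\av{e^{\pm jAm}}\le e^{\kappa jA^2}+o(1)$. The event $|m|>(\kappa+1)A$ then has probability at most $2e^{-jA^2}+o(1)$, and $j$ is arbitrary.

Now take a set $\mathcal B$ of $j$ chips of the given type. Since $e^{|r|}\ge1$, the Gibbs average of $\prod_{\mathcal B}e^{q|r_\mu|}$ is at most that of $\prod_{\mathcal B}e^{(q+1)|r_\mu|}$ with $\theta$ set to $0$ on $\mathcal B$. For $\lambda>0$ the last product is at most
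\[
e^{j(q+1)^2/(4\lambda)}\exp\Big(\lambda\sum_{\mathcal B}r_\mu^2\Big).
\]
The weight of $\mathcal B$ is a decreasing function of $\sum_{\mathcal B}r_\mu^2$. Dropping it can therefore only increase the average of this expression. What remains is an admissible frame, and the inputs of $\mathcal B$ are drawn uniformly from its pool, independently of the state. In that frame,
\begin{align*}
r_\mu={}&\omega_\mu-g_\mu z+A\sum\pm(X_i-z-m)\\
&+A(n_+-n_-)m+A(n_+-n_--c)z .
\end{align*}
The inputs are asymptotically independent, the terms of the sum are centred, and typically $|m|\lesssim A$. By Hoeffding's lemma there is $\lambda=\lambda(\beta,\mQ)>0$ for which $\exp(\lambda\sum_{\mathcal B}r_\mu^2)$ has mean at most $2^j+o(1)$.

Terms with repeated chips are negligible in $W^j$. Hence $\E\av{W^j}\le(\kappa_q/2)^j+o(1)$ for a suitable $\kappa_q$ and every $j$. Finally use $(W-\kappa_q)_+\le W^j/\kappa_q^{j-1}$ and let $j\to\infty$.
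\end{IEEEproof}

\subsection{Reversing one input}
A function $F$ of $b$, of $n$ replicas and of $(\Delta,m,\hat m)$ is \emph{slow} if $|F|\le1$ and it is Lipschitz in $(\Delta,m,\hat m)$, uniformly in $K$. Moving one socket into or out of the pool, or one chip into or out of the vacant class, changes $F$ by $o(1)$ in every moment. From now on we omit additive $o(1)$ terms from estimates of expectations. The number $n$ is fixed as $K\to\infty$. The sockets, users and amplitudes below may depend on $K$. So the estimates are uniform in those choices, and may be averaged over them.

A \emph{test chip} is a chip with $\theta=0$ whose residual $r_0$ is replaced by
\begin{equation}
r=r_0+aX_I+a'X'-hz,\qquad |a|,|a'|,|h|\le A .
\end{equation}
Here $I$ is uniform in $P$, and $X'=\pm b_kx_k$ for a fixed user and sign. The test chip is left out of $\hat m$. An \emph{observable} $O$ is a slow function times a monomial of degree at most $20$ in the variables $r^{(l)},X_I^{(l)}$. Factors $X'$ and $z/2$ can be absorbed in the slow function.

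For $\partial\in\{\partial_a,\partial_{a'},\partial_h\}$ and $v=r\,\partial r$,
\begin{equation}\label{deriv}
\partial\av O=\av{\partial O}-2J\Big\langle O\Big(\sum_{l\le n}v^{(l)}-nv^{(n+1)}\Big)\Big\rangle .
\end{equation}
Thus a derivative adds one replica, raises the degree by at most two, and costs a factor $\lesssim n$ in the coefficients. Every term produced by $\partial_h$ contains a factor $z^{(l)}$.

\begin{lemma}\label{l3}
Let $O$ be an observable of $n$ replicas.

(i) $|\E\av{O\psi^{(l)}}|\lesssim\|\psi\|$ for $\psi\in\{z,m\}$.

(ii) Replacing $X_I$ by $-X_I$, both in the weight and in $O$, changes $\E\av O$ by $\lesssim(1+An)^5M$.
\end{lemma}
\begin{IEEEproof}
Fix all disorder except $I$. Let $[\cdot]$ be the Gibbs average for $r=r_0$, and $[\cdot]_*$ its tilt by $D=e^{|r_0|}$. The latter belongs to an admissible frame, in which this chip has $\theta=1$. Put $B=[D]_*\ge[D]$. Suppose that $Y\in[0,3]$ is a function of the disorder, symmetric in the chips of this new type. Exchangeability, Jensen's inequality and Lemma~\ref{l2} give
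\begin{equation}\label{exch}
\E B^qY\le\E\,[W]_*Y\le\kappa_q\E Y+o(1).
\end{equation}

Let $w=e^{-J(r^2-r_0^2)}$, and let $w_0$ be its minimum over the three possible values of $X_I$. We have $|\log w|\le16JA(1+|r_0|)$. For small $A$ it follows that
\[
D^{-1/2}\lesssim w_0\le w\lesssim D^{1/2},\qquad w-w_0\le\kappa AD .
\]
Consequently $[D]/[w_0]\lesssim B^2$ and $(1+|r|)^{20}w/D\lesssim1$.

For (i), bound the slow function by $1$. To each replica carrying $\psi$ or a factor of the monomial, apply
\begin{equation}\label{tilt}
\av f=\frac{[D]}{[w_0]}\cdot\frac{[w_0]}{[w]}\cdot[fw/D]_* .
\end{equation}
This gives $|\av{O\psi^{(l)}}|\lesssim B^{42}[|\psi|]_*$. Now use (\ref{exch}).

For (ii), sample from $\av\cdot$ by a run of independent trials. A trial is \emph{plain} with probability $[w_0]/([w_0]+\kappa A[D])$. It then outputs a sample of $[\cdot]$ tilted by $w_0$. Otherwise it draws a \emph{marked} sample from $[\cdot]_*$, and outputs it with probability $(w-w_0)/(\kappa AD)$. The first output has law $\av\cdot$, and it is plain with probability $[w_0]/[w]$. Draw in advance all trials up to the first plain one, together with uniform variables for the acceptance decisions. These draws do not depend on $I$. The number of marked samples is geometric, with mean $\kappa A[D]/[w_0]\lesssim AB^2$.

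Use one run for each replica that does not occur in the monomial. For each of the others use (\ref{tilt}). One marked sample represents its last factor. The indicator that the first output of a separate run is plain represents its middle factor. This writes $\av O$ as the mean of a variable $Y(s_I,\xi_I)$ of size $\lesssim B^{40}$. It depends on $I$ only through $s_I$ and the error pattern $\xi_I$ of user $k(I)$ on the marked samples. Given their number $n'$, these samples are independent with law $[\cdot]_*$. Reversing $X_I$ amounts to reversing $s_I$, and the pool average of $Y(s_I,\xi_I)-Y(-s_I,\xi_I)$ is
\[
\sum_\xi\Delta(\xi)\{Y(1,\xi)-Y(-1,\xi)\}.
\]
This is $\lesssim B^{40}T_{n'}$ in absolute value.

Now $n'$ is at most $20$ plus a sum of $n$ geometric variables, so its sixth moment is $\lesssim n_0^6B^{12}$, where $n_0=\lceil1+An\rceil$. By Markov's inequality and the monotonicity of $T_n$, the change, averaged over $I$, is
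\[
\lesssim B^{52}\sum_{j\ge0}2^{-6j}[T_{2^jn_0}]_* .
\]
Take expectations and apply (\ref{exch}) to each term. The series is dominated because $T_n\le1$. The result is $\lesssim\sum_j2^{-6j}(2^jn_0)^5M\lesssim n_0^5M$.
\end{IEEEproof}

\subsection{Reflecting a chip}
\begin{lemma}\label{l4}
Let the test chip be vacant, with $a=h=0$. Let $O$ have degree at most $10$ and not involve $X_I$. Replacing $r_0$ by $-r_0$, in the weight and in $O$, changes $\E\av O$ by $\lesssim L(1+An)^5\Theta$. If $n\le2/A$, the change is $\lesssim n^2\Theta$.
\end{lemma}
\begin{IEEEproof}
Since $\omega$ and $g$ are symmetric, the reflected chip is in law a chip of type $(0,L-1,-L,0)$. We pass through the types
\[
(L-1-\ell,\ \ell,\ L-2\ell,\ 0),\qquad 0\le\ell\le L-1,
\]
and finally lower $c$ by $2$. The final step moves $h$ from $A$ to $-A$ on a chip of type $(0,L-1,1-L,0)$. By Lemma~\ref{l3}(i) it costs $\lesssim An\|z\|$.

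For the step from $\ell$ to $\ell+1$, let $G(a,h)=\E\av O$ for a test chip of type $(L-2-\ell,\ell,L-1-2\ell,0)$. The cost is $|\varphi(A)|$, where
\[
\varphi(a)=G(a,a)-G(-a,-a).
\]
Reversing $X_I$ and then moving $h$ gives $|\varphi(A)|\lesssim(1+An)^5M+An\|z\|$. This proves the first bound.

Let $n\le2/A$. Each term of $\varphi'(0)=2(\partial_a+\partial_h)G(0,0)$ depends on $I$ only through one factor $X_I^{(l)}-z^{(l)}$, whose pool average is $m^{(l)}$. So $|\varphi'(0)|\lesssim n\|m\|\le nA\Theta$. In $\varphi''(a)$, the terms containing $\partial_h$ are $\lesssim n^2\|z\|$. The rest is
\begin{align*}
&\{\partial_a^2G(a,a)-\partial_a^2G(-a,a)\}\\
&\quad+\{\partial_a^2G(-a,a)-\partial_a^2G(-a,-a)\}.
\end{align*}
The first difference is a reversal of $X_I$, so it is $\lesssim n^2M$. The second is $\lesssim An^3\|z\|$. As $\varphi(0)=0$, we obtain $|\varphi(A)|\lesssim A^2n^2\Theta$. There are fewer than $L=A^{-2}$ such steps.
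\end{IEEEproof}

\begin{lemma}\label{l5}
$\|m\|+\|\hat m\|\lesssim A^2\Theta$.
\end{lemma}
\begin{IEEEproof}
Take a vacant test chip with $a'=0$. Consider, at $h=0$, an observable of at most three replicas and of odd degree at most five. Reversing $X_I$ and then reflecting $r_0$ negates it and preserves the weight. Lemma~\ref{l3}(ii) bounds the first operation. Lemma~\ref{l4} bounds the second, once we condition on $I$, switch that socket off and regard its input as $X'$. Hence
\begin{equation}\label{odd}
|\E\av O|\lesssim\Theta .
\end{equation}
By (\ref{deriv}), $\partial_a$ preserves oddness of the degree.

For a slow function $F$ of one replica put
\[
V(a,h)=\E\av{Fr},\qquad U(a)=\E\av{F(X_I-z)}\big|_{h=0}.
\]
Exchangeability gives $V(0,0)=\E\av{F\hat m}$ and $U(0)=\E\av{Fm}$. At $(a,h)=(A,0)$ the test chip is ordinary. Gaussian integration by parts gives $\E\av{Fgr}=\partial_hV$, since $g$ and $h$ enter $r$ in the same way. By exchangeability of the ordinary chips, (\ref{ident}) becomes
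\begin{equation}\label{two}
U(A)=AV(A,0),\qquad V(A,0)+A\,\partial_hV(A,0)=0 .
\end{equation}

We have $|\partial_a^2V(a,0)|\lesssim\Theta$ by (\ref{odd}). Lemma~\ref{l3}(i) gives
\[
|\partial_hV|+|\partial_a\partial_hV|\lesssim\|z\|,\quad
|(\partial_a+\partial_h)V(0,0)|\lesssim\|m\| .
\]
Expanding the second equation of (\ref{two}) about $a=0$ yields
\[
|V(0,0)|\lesssim A\|m\|+A^2\Theta\lesssim A^2\Theta .
\]
Let $f_\zeta(t)=\max\{-1,\min\{1,t/\zeta\}\}$, so that $tf_\zeta(t)\ge|t|-\zeta$. Taking $F=f_\zeta(\hat m)$, then $K\to\infty$, then $\zeta\to0$, proves $\|\hat m\|\lesssim A^2\Theta$.

Next, (\ref{two}) gives $|U(A)|\lesssim A^2\|z\|$. Each term of $U'(0)$ is a single factor $r^{(l)}$ times a bounded function symmetric in the vacant chips. We may replace this factor by $\hat m^{(l)}$, so $|U'(0)|\lesssim\|\hat m\|$. Finally $|U''|\lesssim\Theta$, by (\ref{odd}) for the part with $X_I$ and by Lemma~\ref{l3}(i) for the part with $z$. Thus $|U(0)|\lesssim A^2\Theta$. Take $F=f_\zeta(m)$.
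\end{IEEEproof}

\subsection{Reversing a user}
\begin{lemma}\label{l6}
For a slow function $F$ of $n$ replicas, reversing one sign $\eps_i$ changes $\E\av F$ by $\lesssim A^3n^5\Theta$.
\end{lemma}
\begin{IEEEproof}
We may assume that socket $i$ is on. With probability $1-o(1)$ it feeds an ordinary chip. Conditional on this, the system is a frame with $i$ switched off and with a vacant test chip, for which $X'=X_i$, $a'=A$ and $a=h=0$. Let $G(a')=\E\av F$ and $\varphi(a')=G(a')-G(-a')$. We must bound $\varphi(A)$. Reflecting $r_0$ turns the function $G(a')$ into $G(-a')$.

If $n>1/A$, Lemma~\ref{l4} gives $|\varphi(A)|\lesssim L(An)^5\Theta=A^3n^5\Theta$. Suppose $n\le1/A$. We have $\varphi(0)=\varphi''(0)=0$. As for $U'(0)$ above, $|\varphi'(0)|\lesssim n\|\hat m\|\lesssim nA^2\Theta$. The quantity $\varphi'''$ is the change in $G'''$ under reflection. By (\ref{deriv}) and Lemma~\ref{l4} it is $\lesssim n^3\cdot n^2\Theta$. Taylor's formula completes the proof.
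\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t1}]
Let $\xi_k$ be the error pattern of user $k$ on $n$ replicas. Then
\[
T_n\le2^n\zeta+\frac1{|P|}\sum_{i\in P}s_if_\zeta(\Delta(\xi_{k(i)})).
\]
Pick $i$ uniformly from the pool, condition on its identity and switch it off. This gives an admissible frame, in which the summand is a slow function $F=\pm b_kf_\zeta(\Delta(\xi_k))$ with $k=k(i)$.

Reversing $b_k$ together with the other $C-1$ signs of user $k$ preserves the weights and $\Delta$, and negates $F$. Since $b_k$ is uniform, reversing those $C-1$ signs alone negates $\E\av F$. Lemma~\ref{l6} therefore gives $|\E\av F|\lesssim CA^3n^5\Theta$. Letting $\zeta\to0$, we find $M\lesssim CA^3\Theta$. Also $|z|\le|m|+T_1$. With Lemma~\ref{l5},
\[
\Theta\lesssim(A+CA^3)\Theta\le(\delta^{1/3}+\delta)\Theta .
\]
For small $\delta$ it follows that $\Theta=0$.

Start from the original code, and turn $\lceil K^{1/4}\rceil$ chips into each non-ordinary type. This gives an admissible frame, with partition function $\tilde Z$. Consider reversing $\eps_i$. The event that $i$ feeds no ordinary chip contributes $o(1)$ to the change in $\E\log\tilde Z$. On its complement use the test chip of Lemma~\ref{l6}, for which
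\[
\partial_{a'}\E\log\tilde Z=-2J\,\E\av{rX'} .
\]
By Lemma~\ref{l4} with $\Theta=0$, reflection changes this by $o(1)$. Integrating over $0\le a'\le A$ shows that the reversal changes $\E\log\tilde Z$ by $o(1)$. This is uniform in $\rho,\eps,i$, since the worst choices form an admissible sequence. Any two sign patterns differ by at most $CK$ reversals, which together cost $o(K)$.

It remains to remove the fictitious user. Let $\tilde Z_0$ be the partition function with $z$ fixed at $0$. Then $\E\log\tilde Z_0=\E\log Z_\rho+O(K^{1/4})$. By (\ref{crude}) the log weight is $\Lambda K$-Lipschitz in $z$, where $\Lambda$ depends only on the disorder and $\E\Lambda^2$ is bounded in $K$. Restriction to $|z|\le1/K$ gives the first inequality below, and Jensen's inequality gives the second:
\[
-\Lambda-\log(2K)\le\log\tilde Z-\log\tilde Z_0\le\Lambda K\av{|z|}.
\]
Since $\|z\|=0$, Cauchy--Schwarz shows that both ends have mean $o(K)$, again uniformly. This proves the first assertion.

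For (\ref{profile}), take $\rho$ uniform on a Hamming sphere. Condition on $\max_\mu|\nu_\mu|\le\log K$, which alters the means by $o(1)$. Changing one bit, sign or noise value, or transposing two edges, now changes $\log Z_d$ by $O(\log^2K)$. By Azuma's inequality, a deviation of $K^{2/3}$ from the mean has probability $o(1/K)$. A union bound over $d$ finishes the proof.
\end{IEEEproof}

\section{Sources of inequivalence}
Without modulation, reversing a fraction of order $A$ of the bits can shift all the residuals by the same amount. A Gaussian detector gains nothing from this, but a detector whose noise model has a distant mode may. With modulation the distant mode is out of reach.

\begin{IEEEproof}[Proof of Theorem~\ref{t2}]
Let $\chi(u)=\min\{u^2,1\}$. For $S\ge16$ set
\begin{align*}
\Psi_+(u)&=\chi(|u|-S)+(|u|-2S)_+,\\
\Psi_-(u)&=\chi(u)-2\cdot\mathbf 1\{|u|\ge S/2\}+(|u|-2S)_+,
\end{align*}
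and $\hat P_\pm\propto e^{-\lambda\Psi_\pm}$. We call $\sum_\mu\Psi_\pm(R_\mu)$ the cost. All assertions about the disorder below hold with probability tending to one. We need two estimates.

(a) \emph{With modulation and $\sigma_0\le1$, every $x$ satisfies $\sum_\mu R_\mu^2\le\Gamma N$, where $\Gamma$ depends only on $\alpha$.} Given $x$, $b$ and the wiring, the $u_\mu=R_\mu-\nu_\mu$ are independent, and $\E e^{tu_\mu}\le e^{2t^2}$ for all real $t$. Hence $\E e^{u_\mu^2/16}\le\sqrt2$. Apply Markov's inequality and a union bound over the $2^{\alpha N}$ patterns, together with $\sum\nu_\mu^2\le2N$.

(b) \emph{There is $t=t(\alpha,\eta)\in(0,1)$ such that, in both ensembles, for $A\le t$ and each fixed $S'\ge0$, every $x$ with $|x|\ge\eta K$ satisfies $\sum_\mu\chi(|R_\mu|-S')\ge t^2N/2$.} Condition on $b,\eps,\nu$. We may assume that each value of $s_i$ occurs on at most $0.6$ of the sockets. The empirical law of the $X_i$ then has no atom above $1-\eta$.

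Suppose first that the chip inputs are drawn independently from this law. By the Kolmogorov--Rogozin inequality, a sum of $L$ of them has no atom above $\kappa_0/\sqrt{\eta L}$, where $\kappa_0$ is absolute. So $\big||R_\mu|-S'\big|\le t$ has probability at most $p=4\kappa_0t/\sqrt\eta$. The true inputs arise by conditioning on their empirical law, an event of probability at least $(CK+1)^{-3}$. The probability that some such $x$ satisfies the inequality $\big||R_\mu|-S'\big|\le t$ on half the chips is thus at most $(CK+1)^32^{K+N}p^{N/2}$. This vanishes for small $t$.

Choose $\sigma_0=t/4$ and $\lambda=8\alpha/t^2$, then $S$ large, then $L$ large. Patterns whose cost exceeds that of a given pattern by $t^2N/4$ have total posterior probability at most $2^Ke^{-2K}$. Also, at most $2^{K+1}e^{-2\eta^2K}$ patterns have bit error rate further than $\eta$ from $1/2$.

\emph{$\hat P_+$ without modulation.} Place errors on $\lfloor SAK/2\rfloor$ users with $b_k=1$, chosen independently of the wiring. Asymptotically $R_\mu$ has mean $S$ and variance at most $\sigma_0^2+2SA$. Since $\Psi_+(u)\le2(u-S)^2$, the cost is at most $t^2N/4$ for large $L$. By (b) with $S'=S$, the bit error rate is below $\eta$.

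\emph{$\hat P_+$ with modulation.} We have $|\Psi_+(u)-1|\le u^2/S$. By (a), any two weights differ by a factor of at most $e^{2\lambda\Gamma N/S}$. For large $S$ the count above puts the bit error rate within $\eta$ of $1/2$.

\emph{$\hat P_-$ with modulation.} We have $|\Psi_-(u)-\chi(u)|\le u^2/S$. By (a), for large $S$ every cost is within $t^2N/16$ of $\sum\chi(R_\mu)$. At $x=0$ this sum is at most $t^2N/8$. By (b) with $S'=0$, the bit error rate is below $\eta$.

\emph{$\hat P_-$ without modulation.} Here $0\le\Psi_-(u)+1\le(u-S)^2/S$. Consider the product law on $\tau$ with means $-SA$. Its entropy is at least $K(\log2-S^2A^2)$. By the law of large numbers, the mean of $\sum(R_\mu-S)^2$ under it is at most $4N$. The Gibbs variational inequality gives
\[
\log\sum_xe^{-\lambda\sum_\mu\Psi_-(R_\mu)}\ge K(\log2-S^2A^2)+\lambda N(1-4/S).
\]
No term of the sum exceeds $e^{\lambda N}$. A bit error rate further than $\eta$ from $1/2$ therefore has probability at most
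\[
2\exp(-2\eta^2K+S^2A^2K+4\lambda N/S),
\]
which vanishes for our choice of $S$ and $L$.
\end{IEEEproof}

\section{Conclusion}
At large fixed connectivity, the equivalence of modulated and unmodulated codes needs neither a matched detector nor replica symmetry. It holds for Gaussian mismatch, and for the whole profile of free energy against distance from the sent word. Symmetry of the assumed noise is not enough for such a result, and neither ensemble is better for all detectors.

The constant $\delta$ given by the proof is very small, and deteriorates as $\beta$ grows. Theorem~\ref{t1} thus does not reach the small connectivities studied numerically in \cite{RS}, or maximum likelihood detection ($\beta=\infty$). It also leaves room for finite size differences. The noise models of Theorem~\ref{t2} are multimodal by design, and we do not know whether an even log-concave model can distinguish the ensembles.

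\end{document}
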